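\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}

\title{Universal Approximation by Metaplectic Neural Operators\\ with a Fixed Number of Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
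\maketitle

\begin{abstract}
We show that a single finite metaplectic neural operator is universal once its symplectic matrices are counted among its parameters. The number of parameters depends only on the spatial dimension and the numbers of input and output channels. It does not depend on the target operator, the input set, the domain, the output norm or the accuracy. The result holds in $C^r$ and $H^r$ on bounded Lipschitz domains, with one Gaussian symbol atom and any smooth, Lipschitz, nonpolynomial activation. We also bound the length of the parameters. On a cube of dimension at least two, and for the usual activations, one architecture approximates in $L^2$ every exponential sum of operators described by a Boolean circuit, using a number of bits polynomial in the circuit size. In particular, $O(1)$ parameters of $\log^{O(1)}(1/\varepsilon)$ bits give accuracy $\varepsilon$ for the Darcy, Schr\"odinger and two-dimensional Navier--Stokes solution operators with data of finite regularity. For the Schr\"odinger operator, every architecture using a fixed transform, or fractional Fourier transforms of arbitrary orders, needs $\varepsilon^{-c}$ bits. The choice of transforms can thus reduce the description length exponentially.
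\end{abstract}

\section{Introduction}\label{sec:intro}

A neural operator is a parametrized map between spaces of functions, typically used as a surrogate for the solution operator of a partial differential equation. Universal approximation theorems for neural operators concern an infinite union of architectures. As the accuracy improves, the number of channels, layers or modes must increase, and much of the quantitative theory asks how fast. This paper shows that for metaplectic neural operators no increase is needed. It also shows that, for several basic equations, the finitely many parameters need only few digits.

On a bounded domain $\Omega\subset\R^d$, a metaplectic neural operator (MpNO) has the form
\begin{equation}\label{eq:mpno}
\mathcal N=\mathcal Q\circ\mathcal L_L\circ\cdots\circ\mathcal L_1\circ\mathcal R,
\qquad
\mathcal L_\ell(v)=\sigma\Bigl(W_\ell v+b_\ell+\sum_j\Theta_{\ell,j}\mathcal K_{S_{\ell,j}}v\Bigr).
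\end{equation}
The lifting $\mathcal R$ and projection $\mathcal Q$ are pointwise networks, and $W_\ell,\Theta_{\ell,j}$ are matrices. The branch $\mathcal K_S$ extends a function by zero, applies the metaplectic operator of a free symplectic matrix $S=\bigl(\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\bigr)$, multiplies by a scalar symbol atom, transforms back and restricts to $\Omega$. Fourier and fractional Fourier multipliers are special cases.

Abdeljawad and Rezoug~\cite{AR} introduced this class and proved universality for each fixed $S$. Their atom reduces the branch to a chirp-modulated average, and their pointwise networks and channel counts grow with the accuracy. They left open whether the choice of transform can improve rates or reduce network size. We address this question by fixing the atom to be the Gaussian $e^{-\pi|\eta|^2}$ and treating the matrices $S_{\ell,j}$ as parameters. The only positional input is $x$.

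Our first result, Theorem~\ref{thm:universal}, provides one architecture $\theta\mapsto\mathcal N_\theta$ whose number of real parameters depends only on $d$ and the channel dimensions $d_a,d_u$. Let $\sigma$ be smooth, globally Lipschitz and nonpolynomial, let $\Omega$ be a bounded Lipschitz domain, and let $Y=C^r(\overline\Omega;\R^{d_u})$ or $Y=H^r(\Omega;\R^{d_u})$. Then
$$
\inf_\theta\ \sup_{a\in K}\|\mathcal G(a)-\mathcal N_\theta(a)\|_Y=0
$$
for every compact $K\subset L^2(\Omega;\R^{d_a})$ and every continuous $\mathcal G:K\to Y$. This covers both function-space settings of~\cite{AR}, without the $L^\infty$ bound assumed there in the Sobolev case. The analogous statement is false for ordinary $\tanh$ networks, even for functions of one variable~\cite{Yarotsky}. It is also false for the architecture constructed in~\cite{AR} and for Fourier neural operators with finitely many modes (Proposition~\ref{prop:rank}).

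A parameter count alone does not exclude that the parameters have enormous length. Our second result, Theorem~\ref{thm:bits}, controls this length when $\Omega=(0,1)^d$, $d\ge2$, and $\sigma$ is a standard activation such as $\tanh$ or GELU. One architecture approximates any sum of $2^n$ exponentials of linear functionals of the input using $\poly(n,\log(1/\varepsilon))$ bits, provided a Boolean circuit of size $n$ generates the terms. This has two consequences. An encoder--decoder network of any depth acting on Fourier coefficients can be moved into the fixed architecture at a polynomial cost in bits (Corollary~\ref{cor:compile}). For the Darcy, Schr\"odinger and two-dimensional Navier--Stokes equations, accuracy $\varepsilon$ on Sobolev balls of data requires only
$$
O(1)\ \text{parameters, each with at most}\ C\log^C(1/\varepsilon)\ \text{binary digits}
$$
(Corollary~\ref{cor:pde}). The diffusion coefficient and the potential may be discontinuous.

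Our third result, Theorem~\ref{thm:lower}, shows that this efficiency comes from the transforms. Any MpNO with a fixed transform and the Gaussian atom needs $c\varepsilon^{-c}$ bits for the Darcy and Schr\"odinger operators. For the Schr\"odinger operator the same holds whenever the blocks $B$ have bounded condition number. This includes fractional Fourier transforms whose orders are trained separately in every branch. The part of the symplectic group beyond scalar rotations therefore gives an exponential advantage.

A branch depends on $S$ only through the chirp matrix $Q=B^{-1}A$ and the block $B$, and the two play different roles in the proofs. Modulating a function $v$ by a fast chirp, applying $\sigma$ and demodulating at the $m$th harmonic isolates $v^m$, with a network whose size does not depend on $m$. This gives the complex exponential, and Kronecker's theorem then gives arbitrary coefficient functions. A composition of two Gaussian convolutions with a suitable coefficient function between them acts as an arbitrary matrix. Strongly anisotropic blocks $B$ give partial integrals. With these, the digits of a spatial coordinate can serve as summation indices, and one fixed formula evaluates any Boolean circuit whose wiring is supplied as a parameter.

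All results concern representation by continuum operators. The constructions use very fine spatial scales and high-precision weights. We make no claim about training or about the cost of evaluating them on a grid, and we do not optimize the constants.

\subsection{Related work}

Universality for operators goes back to Chen and Chen~\cite{ChenChen}. It was proved for Fourier neural operators~\cite{FNO} in~\cite{KLM} and for averaging neural operators in~\cite{LLS}, on which~\cite{AR} builds. Operator networks of bounded width and unbounded depth are studied in~\cite{Yu}. CoNO~\cite{CoNO} trains a fractional Fourier order in its implementation. In all of these universality theorems the number of parameters grows with the accuracy.

For functions of finitely many variables, networks of fixed size can be universal if the activation is chosen for that purpose~\cite{MaiorovPinkus,Yarotsky,ZSY}. We take from~\cite{Yarotsky,ZSY} the idea of fitting many values with one parameter by an irrational winding. Schwab, Stein and Zech~\cite{SSZ} use such activations to approximate Lipschitz operators with algebraically many parameters, in contrast with the lower bounds of~\cite{LS} for standard architectures. Their encoder and decoder still grow. In our result the whole architecture is fixed and the activation is arbitrary within the class of~\cite{AR}. For general Lipschitz operators the total number of bits cannot be small~\cite{Lanthaler}, so bounds on the parameter length must use the structure of the target.

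For the Darcy and Navier--Stokes equations, algebraic size bounds are proved in~\cite{KLM}. For elliptic problems, Marcati and Schwab~\cite{MS} obtain exponential rates with analytic data and algebraic rates with data of finite regularity; see also~\cite{Cao}. The closest results to Corollary~\ref{cor:pde} are those of Hei{\ss}, G\"uhring and Eigel~\cite{HGE}, who emulate multigrid on a mesh of width $h$ by convolutional networks with $O(\log^2(1/h))$ weights, and of Nguyen and Schneider~\cite{NS}, who unroll the Moulinec--Suquet iteration~\cite{MoulinecSuquet} with the Green operator as a multiplier. Both architectures are adapted to elliptic equations and grow with the accuracy.

Circuits are compiled into networks of comparable size in~\cite{Kratsios}. We encode the circuit in the value of a parameter, using the standard arithmetization of first-order logic with counting~\cite{BIS,Immerman}. Exponentially long sums with efficiently computable terms originate in Valiant's work~\cite{Valiant}, and counting classes are applied to linear evolution equations in~\cite{KPSZ}. Our lower bounds adapt the Borsuk--Ulam argument for nonlinear widths~\cite{DHM} and the information-transfer method of communication complexity~\cite{Abelson}.

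\subsection{Organization of the paper}

Section~\ref{sec:prelim} recalls the architecture and proves the auxiliary results. Section~\ref{sec:universal} proves universality with a fixed number of parameters. Section~\ref{sec:bits} bounds the parameter length and treats the three equations. Section~\ref{sec:lower} contains the lower bounds.

\section{Preliminaries and metaplectic neural operators}\label{sec:prelim}

Throughout, $\Omega\subset\R^d$ is a nonempty bounded Lipschitz domain, and a \emph{field} is a function on $\Omega$. A complex field is identified with two real ones. We write $\mathbb B$ for the set of $a\in L^\infty(\Omega;\R^{d_a})$ whose components are bounded by one, and $\ind{\cdot}$ for the indicator of a condition. The symbol $\poly(n,q)$ stands for a bound $C(n+q)^C$. Positive constants $c,C$ may change from line to line and never depend on $n$, $q$ or $\varepsilon$.

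\subsection{Metaplectic branches and architectures}

Put $\kappa(x)=e^{-\pi|x|^2}$ and $\gamma_Q(x)=e^{\pi ix\cdot Qx}$ for real symmetric $Q$. Let $S$ be free, so that $B$ is invertible, and put $Q=B^{-1}A$. The conjugation formula of~\cite{AR} expresses the branch with atom $\kappa$ as the Fourier multiplier $\kappa(B\,\cdot)$ conjugated by $\gamma_Q$. Since $\widehat\kappa=\kappa$, this branch is
\begin{equation}\label{eq:branch}
\mathcal K_{Q,B}v(x)=\frac{\overline{\gamma_Q(x)}}{|\det B|}\int_\Omega\kappa\bigl(B^{-\mathsf T}(x-y)\bigr)\gamma_Q(y)v(y)\,dy.
\end{equation}
Every pair $(Q,B)$ occurs, for instance for $S=\bigl(\begin{smallmatrix}BQ&B\\-B^{-\mathsf T}&0\end{smallmatrix}\bigr)$. The operator \eqref{eq:branch} has norm at most one on $L^2(\Omega)$ and on $L^\infty(\Omega)$. We abbreviate
$$
\mathcal T_B:=\mathcal K_{0,B},\qquad \mathcal T_h:=\mathcal T_{hI},\qquad \mathcal T:=\mathcal T_I,\qquad\gamma_\lambda:=\gamma_{\lambda I}.
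$$
Each $\mathcal T_h$ is compact on $L^2$ and bounded from $L^2$ to every $C^r(\overline\Omega)$. As $h\to0$, it converges strongly to the identity on $L^2$.

\begin{definition}[Architecture and height]\label{def:arch}
An MpNO is a map \eqref{eq:mpno} with branches \eqref{eq:branch}. Its hidden states consist of complex channels. The matrices $\Theta_{\ell,j}$ are complex, whereas $W_\ell$, the constant biases $b_\ell$ and $\sigma$ act on real and imaginary parts. The lifting is a network in $(a(x),x)$ with activated output, and the projection is a pointwise network with affine output.

An \emph{architecture} fixes all depths, widths and numbers of branches. Its \emph{parameters} $\theta$ are the real entries of all matrices and biases, including every pair $(Q,B)$. The parameters have \emph{height at most} $H\ge1$ if all these entries, and all norms $\|B^{-1}\|$, are at most $2^H$ in absolute value.
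\end{definition}

These operators form a subclass of the finite metaplectic neural operators of~\cite{AR}.

\begin{remark}[Height and bits]\label{rem:bits}
The multiplier form of \eqref{eq:branch} gives
$$
\|\mathcal K_{Q,B}-\mathcal K_{Q',B'}\|_{L^2\to L^2}\le C\bigl(\|Q-Q'\|+2^H\|B-B'\|\bigr)
$$
if $\|B^{-1}\|\le2^H$ and $\|B-B'\|\le2^{-H-1}$. For a fixed architecture, rounding parameters of height $H$ to $C(H+q)$ binary digits therefore changes the output by at most $2^{-q}$ in $L^2$, uniformly on $\mathbb B$. A bound on the height is thus a bound on the number of bits.
\end{remark}

\subsection{Activation and attainable operations}

The following assumption is in force throughout.

\begin{assumption}\label{ass:act}
The activation $\sigma:\R\to\R$ is smooth, globally Lipschitz and not a polynomial.
\end{assumption}

It is convenient to describe networks one operation at a time. A \emph{scheme} starts from finitely many real input fields and the coordinates $x_1,\dots,x_d$, and applies a finite list of \emph{gates}. A gate forms an affine combination of earlier fields, or $\sigma(v)$ for an earlier field $v$, or the real or imaginary part of $\mathcal K_{Q,B}v$. Some of the fields are designated as outputs. The parameters are the affine coefficients and the pairs $(Q,B)$, and their height is defined as above. For a fixed scheme, a realization of height $H$ is $2^{CH}$-Lipschitz on $L^2$, and its fields are bounded by $2^{CH}$ for inputs in $\mathbb B$.

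The next lemma uses the standard device of carrying values through a nearly linear part of the activation; compare~\cite{KidgerLyons}.

\begin{lemma}[From schemes to layers]\label{lem:layers}
For every scheme there is an architecture that approximates each realization of the scheme in $L^2$, uniformly on compact subsets of $L^2$. Outputs of the form $\mathcal Tv$ are also approximated in every $C^r(\overline\Omega)$. For a realization of height $H$, the $L^2$ error $2^{-q}$ on $\mathbb B$ is achieved with height $C(H+q)$.
\end{lemma}

\begin{proof}
Fix $t_1$ with $\sigma'(t_1)\ne0$ and put
$$
\iota_\eta(t)=\frac{\sigma(t_1+\eta t)-\sigma(t_1)}{\eta\sigma'(t_1)}.
$$
These functions vanish at zero and have a common Lipschitz constant. They satisfy $|\iota_\eta(t)-t|\le C\eta t^2$, and they converge to the identity in $C^\infty_{\rm loc}$ as $\eta\to0$. By dominated convergence $\iota_\eta(v)\to v$ for each $v\in L^2$. The common Lipschitz constant makes this convergence uniform on compact sets.

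Store a real field $v$ as the complex channel $\sigma(t_1+\eta v)+i\sigma(t_1)$. The lifting stores the inputs, the coordinates and the zero field. The channels storing $v$ and $0$ differ by $\eta\sigma'(t_1)\iota_\eta(v)$. Hence the next preactivation can contain any affine combination of the fields $\iota_\eta(v)$, or the complex field $\mathcal K_{Q,B}\iota_\eta(v)$. We pass such a result through $t\mapsto\sigma(t_1+\eta t)$, and execute a gate $\sigma$ by the activation itself. In each case the result can be read off affinely from the real channels. A second layer, without branches, puts it into storage format. Both layers also store all earlier fields again. We use two such layers per gate and read the outputs with an affine projection.

This MpNO computes the scheme with a fixed number of copies of $\iota_\eta$ inserted. Since the gates are Lipschitz, the first claim follows as $\eta\to0$, and the last follows with $\eta=2^{-C(H+q)}$. An output $\mathcal Tv$ is replaced by a fixed iterate of $\iota_\eta$ applied to $\mathcal Tv_\eta$, where $v_\eta\to v$ in $L^2$. Then $\mathcal Tv_\eta\to\mathcal Tv$ in $C^r$, uniformly on compact sets of inputs, and the chain rule gives the second claim.
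\end{proof}

\begin{definition}[Attainable collections]
Let $\mathscr F$ be a collection of maps $F:D_F\to L^2(\Omega;\R^{p'})$ with $D_F\subset L^2(\Omega;\R^p)$, where $p,p'$ are fixed. A single function is regarded as a map with $p=0$. We call $\mathscr F$ \emph{attainable} if one scheme approximates every $F\in\mathscr F$ in $L^2$, uniformly on $D_F$, to every accuracy. If the members of $\mathscr F$ carry an index $n\ge1$ and the error $2^{-q}$ is achieved with height $\poly(n,q)$, we call $\mathscr F$ \emph{efficiently attainable}.
\end{definition}

\begin{lemma}[Closure properties]\label{lem:closure}
\leavevmode
\begin{enumerate}
\item[(i)] If $\mathscr F$ and $\mathscr F'$ are attainable, so are the collections of pairs $(F,F')$ and of compositions $F'\circ F$ with $F(D_F)\subset D_{F'}$. The same holds for efficient attainability.
\item[(ii)] Uniform limits of members of an attainable collection form an attainable collection. Efficiency is preserved if a limit of index $n$ is within $2^{-q}$ of a member of index $\poly(n,q)$.
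\item[(iii)] Multiplication of fields bounded by $2^n$ is efficiently attainable.
\end{enumerate}
\end{lemma}

\begin{proof}
For compositions, first choose a realization within $2^{-q-1}$ of $F'$ on $D_{F'}$, say of height $H$. It is $2^{CH}$-Lipschitz on all of $L^2$. Then choose a realization within $2^{-q-1-CH}$ of $F$. The statements on pairs and limits are immediate. For (iii), fix $t_2$ with $\sigma''(t_2)\ne0$. For $|\eta t|\le1$,
$$
\Bigl|\frac{\sigma(t_2+\eta t)+\sigma(t_2-\eta t)-2\sigma(t_2)}{\eta^2\sigma''(t_2)}-t^2\Bigr|\le C\eta^2t^4,
$$
and products follow by polarization.
\end{proof}

We apply this lemma only a fixed number of times in each construction. By part (i), every operation needs to be verified only on its exact inputs.

\subsection{Auxiliary results for the universality proof}

The formula \eqref{eq:branch} gives, for $L\ge1$,
\begin{equation}\label{eq:chirp}
\Bigl\|L^d\mathcal K_{Q,LI}v-\overline{\gamma_Q}\int_\Omega\gamma_Qv\,dy\Bigr\|_{L^\infty}\le CL^{-2}\|v\|_{L^1}.
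\end{equation}
This is the Gaussian counterpart of the exact averaging identity of~\cite{AR}. We use it to produce the chirp itself.

\begin{lemma}[Demodulation]\label{lem:exp}
If $\mathscr V$ is an attainable collection of bounded complex fields, then $\{e^v:v\in\mathscr V\}$ is attainable.
\end{lemma}

\begin{proof}
The function $\lambda\mapsto\int_\Omega\gamma_\lambda$ is entire and nonzero at $0$, so its zeros are isolated. By \eqref{eq:chirp} with $v=1$, and by taking limits in $\lambda$, the collection $\{\gamma_\lambda:\lambda\in\R\}$ is attainable.

Let $m\ge1$. Since $\sigma$ is not a polynomial, there is $t$ with $c_m:=\sigma^{(m)}(t)/(2^mm!)\ne0$. By Lemma~\ref{lem:closure}, the fields
\begin{equation}\label{eq:demod}
\frac1{c_m\eta^m}\,\mathcal T_h\Bigl(\gamma_{-m\lambda}\,\sigma\bigl(t+\eta\re(v\gamma_\lambda)\bigr)\Bigr)
\end{equation}
form an attainable collection as $v,m,\eta,h,\lambda$ vary. Taylor's formula and the identity $2\re(v\gamma_\lambda)=v\gamma_\lambda+\overline v\gamma_{-\lambda}$ give
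$$
\frac{\gamma_{-m\lambda}\,\sigma(t+\eta\re(v\gamma_\lambda))}{c_m\eta^m}=v^m+\sum_{j=1}^{2m}f_j\gamma_{-j\lambda}+O(\eta).
$$
Here the $f_j$ are bounded and independent of $\lambda$, and the remainder is uniform in $x$ and $\lambda$.

The image of Lebesgue measure under $x\mapsto|x|^2$ is absolutely continuous. By the Riemann--Lebesgue lemma, $f_j\gamma_{-j\lambda}\to0$ weakly in $L^2$ as $\lambda\to\infty$, and the compact operator $\mathcal T_h$ makes this convergence strong. Choose first $\eta$ small, then $h$ small, and finally $\lambda$ large. This brings \eqref{eq:demod} arbitrarily close to $v^m$ in $L^2$. Thus $\{v^m:v\in\mathscr V,\ m\ge1\}$ is attainable. Applying this to the fields $1+v/m$ and letting $m\to\infty$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:gauss}
The span of $\{\kappa(\cdot-z):z\in\Omega\}$ is dense in $C^r(\overline\Omega)$ and in $H^r(\Omega)$ for every integer $r\ge0$. In particular, $\mathcal T$ is injective on $L^2(\Omega)$.
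\end{lemma}

\begin{proof}
Fix $z_0\in\Omega$. Difference quotients in $z$ show that the closed span contains all derivatives of $\kappa(\cdot-z_0)$, hence its products with all polynomials. Polynomials are dense in both spaces on a bounded Lipschitz domain, and multiplication by $\kappa(\cdot-z_0)$ is an isomorphism of each. If $\mathcal Ta=0$, then $a$ is orthogonal to the span, so $a=0$.
\end{proof}

We use Kronecker's theorem in the following form~\cite[Theorem~444]{HW}: if $\omega_1,\dots,\omega_m\in\R$ are linearly independent over $\mathbb Q$, then $\{(\lambda\omega_1,\dots,\lambda\omega_m):\lambda\in\R\}$ is dense in $(\R/2\pi\Z)^m$.

\begin{proposition}[Arbitrary coefficient functions]\label{prop:functions}
The collection of all functions in $L^2(\Omega)$ is attainable.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:gauss}, it suffices to treat finite real sums $f=\sum_zm_z\kappa(\cdot-z)$ with rational centers in $\Omega$. Choose $N$ so that the centers belong to $Z=N^{-1}\Z^d\cap\overline\Omega$, and put $m_z=0$ at the other points of $Z$.

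A nontrivial rational combination of the functions $\xi\mapsto e^{\xi\cdot z}$, $z\in Z$, is a nonzero analytic function and vanishes only on a null set. We can therefore fix $\xi$ for which the numbers $e^{\xi\cdot z}$ are linearly independent over $\mathbb Q$. Let $R>\max|m_z|$ and $\delta>0$. Kronecker's theorem gives $\lambda$ such that $g(x)=R\cos(\lambda e^{\xi\cdot x})$ satisfies $\sum_{z\in Z}|g(z)-m_z|<\delta$. Put
$$
w_L(x)=c_L\exp\Bigl(-L\sum_{j=1}^d\sin^2(\pi Nx_j)\Bigr),
$$
where $c_L$ gives $w_L$ integral one over each period cell. As $L\to\infty$, the mass of $w_L$ in $\Omega$ concentrates on $Z$. It tends to one near each point of $Z\cap\Omega$, and is at most one near each point of $Z\cap\partial\Omega$, where $m_z=0$. Hence
$$
\limsup_{L\to\infty}\|\mathcal T(w_Lg)-f\|_{L^\infty}\le\delta.
$$
The fields $\mathcal T(w_Lg)$ arise from the coordinates by a fixed number of gates, products and complex exponentials. Lemmas~\ref{lem:closure} and~\ref{lem:exp} complete the proof.
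\end{proof}

\subsection{Auxiliary results for the height bounds}\label{sec:aux-bits}

In this subsection and in Section~\ref{sec:bits} we add the following hypothesis.

\begin{assumption}\label{ass:step}
We have $d\ge2$ and $\Omega=(0,1)^d$. Some finite linear combination $\varsigma$ of a constant and translates of $\sigma$ satisfies $|\varsigma(t)-\ind{t>0}|\le C/(1+|t|)$.
\end{assumption}

For $\tanh$ and the logistic function, $\varsigma$ is an affine function of $\sigma$. For softplus, GELU and SiLU, one may take $\varsigma(t)=\sigma(t+1)-\sigma(t)$. Let $\mathsf A_jv$ denote the integral of $v$ over all variables except $x_j$, regarded again as a field on $\Omega$.

\begin{lemma}[Basic efficient operations]\label{lem:basic}
The following are efficiently attainable. All input fields are assumed bounded by $2^n$.
\begin{enumerate}
\item[(a)] The map $v\mapsto\ind{v>0}$, on fields with $|\{|v|\le\eta\}|\le2^n\eta^{1/2}$ for all $\eta>0$.
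\item[(b)] The map $\mathsf A_j$, on fields for which $\mathsf A_jv$ has variation at most $2^n$ in $x_j$.
\item[(c)] The fields $\gamma_Q$ with $\|Q\|\le2^n$.
\item[(d)] The fields $e^{2\pi i\lambda x_j}$ with $|\lambda|\le2^n$.
\item[(e)] The fields $\lfloor Nx_j\rfloor$ for integers $1\le N\le2^n$.
\item[(f)] The map $v\mapsto e^{iv}$, on real step functions of $x_1$ with at most $2^n$ steps.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The field $\varsigma(v/\eta^2)$ is bounded, and differs from $\ind{v>0}$ by at most $C\eta$ where $|v|>\eta$. The $L^2$ error is at most $C(\eta+2^{n/2}\eta^{1/4})$.

(b) Let $B$ be diagonal, with entry $h$ in position $j$ and $1/h$ elsewhere. The kernel of $h^{1-d}\mathcal T_B$ is
$$
h^{-1}e^{-\pi(x_j-y_j)^2/h^2}\prod_{l\ne j}e^{-\pi h^2(x_l-y_l)^2}.
$$
So $h^{1-d}\mathcal T_Bv$ is within $C2^nh^2$ of the one-dimensional Gaussian mollification of the zero extension of $\mathsf A_jv$. By the bounds on size and variation, this mollification is within $C2^nh^{1/2}$ of $\mathsf A_jv$ in $L^2$.

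(c) By (a) and products, we have the indicator $v$ of $(0,\eta)^d$ with $\eta=2^{-n}/(2d)$. On this cube $|\pi x\cdot Qx|\le1$, so $|\int\gamma_Qv|\ge\eta^d/2$. Now use \eqref{eq:chirp}.

(d) Fix $l\ne j$. The field $e^{2\pi i\lambda x_jx_l}$ is a chirp, and
$$
\eta^{-1}\mathsf A_j\bigl(e^{2\pi i\lambda x_jx_l}\ind{x_l>1-\eta}\bigr)
$$
is $2\pi|\lambda|$-Lipschitz and within $2\pi|\lambda|\eta$ of $e^{2\pi i\lambda x_j}$.

(e) Put $v=\sin(\pi Nx_j)\sin(\pi(Nx_j-x_l))$, which is available by (d). If $|v|\le\eta$, one of the factors has modulus at most $\eta^{1/2}$, so (a) applies. Almost everywhere, $v>0$ exactly when $x_l<Nx_j-\lfloor Nx_j\rfloor$. Thus $\mathsf A_j\ind{v>0}=Nx_j-\lfloor Nx_j\rfloor$, which has variation at most $2N$.

(f) With $R=2^n$ and $t=R(2x_2-1)$, we have
$$
e^{iv}=e^{-iR}+2iR\,\mathsf A_1\bigl(\ind{v-t>0}\,e^{it}\bigr).
$$
Part (a) applies because $|\{|v-t|\le\eta\}|\le\eta/R$. Part (b) applies because $e^{iv}$ has variation at most $2^{n+1}$.
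\end{proof}

Part (a) includes comparisons of integer-valued fields, since $\ind{u<v}=\ind{v-u-\frac12>0}$ and $\ind{u=v}=\ind{\frac12-(u-v)^2>0}$.

Let $M=2^n$ and $I_M=\{0,\dots,M-1\}$. For $t\in(0,1)$, let $\langle t\rangle_k\in I_M^k$ be its first $k$ digits in base $M$. We represent a \emph{table} $f:I_M^k\to\C$ by the field $f(\langle x_1\rangle_k)$.

An \emph{expression} is a finite formula built from variables ranging over $I_M$, numerical constants, and values of input tables at variables. The allowed operations are addition, multiplication, real part, $t\mapsto e^{it}$ for real $t$, summation of a variable over $I_M$, and comparisons of integer-valued subexpressions. Its value is a table in its free variables.

\begin{proposition}[Evaluation of expressions]\label{prop:expr}
Fix an expression, leaving the values of its constants unspecified. For $M=2^n$, and for constants and input tables bounded by $2^n$, the maps from the input tables to the value of the expression are efficiently attainable.
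\end{proposition}

\begin{proof}
Every subexpression is bounded by $2^{Cn}$ and is represented by a step function with at most $2^{Cn}$ steps. The $i$th digit of $x_j$ is $\lfloor M^ix_j\rfloor-M\lfloor M^{i-1}x_j\rfloor$. Lemmas~\ref{lem:closure} and~\ref{lem:basic} therefore supply the variables and all pointwise operations on tables with a common list of arguments.

Let $f$ have $k$ arguments. Let $\chi(y,y')$ be the indicator of a fixed conjunction of equalities between coordinates of $y\in I_M^{k'}$ and $y'\in I_M^k$, and put $g(y)=\sum_{y'}\chi(y,y')f(y')$. Then
\begin{align}
f(\langle x_2\rangle_k)&=M^k\mathsf A_2\bigl(f(\langle x_1\rangle_k)\,\ind{\langle x_1\rangle_k=\langle x_2\rangle_k}\bigr),\label{eq:transpose}\\
g(\langle x_1\rangle_{k'})&=M^k\mathsf A_1\bigl(f(\langle x_2\rangle_k)\,\chi(\langle x_1\rangle_{k'},\langle x_2\rangle_k)\bigr).\label{eq:contract}
\end{align}
So $f\mapsto g$ is efficiently attainable. Suitable choices of $\chi$ sum over an argument, permute or identify arguments, or add unused arguments. Induction over the fixed formula completes the proof.
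\end{proof}

\section{Universal approximation with a fixed number of parameters}\label{sec:universal}

If $K$ is compact in $C^s(\overline\Omega;\R^{d_a})$ or $H^s(\Omega;\R^{d_a})$ with $s\ge0$, then it is compact in $L^2$, and the two topologies agree on $K$. The following statement therefore covers both settings of~\cite{AR}.

\begin{theorem}\label{thm:universal}
For all $d,d_a,d_u\ge1$ there is one architecture $\theta\mapsto\mathcal N_\theta$ with the following property. Let $\sigma$ satisfy Assumption~\ref{ass:act}, let $\Omega\subset\R^d$ be a nonempty bounded Lipschitz domain, and let $Y=C^r(\overline\Omega;\R^{d_u})$ or $Y=H^r(\Omega;\R^{d_u})$ for an integer $r\ge0$. For every compact $K\subset L^2(\Omega;\R^{d_a})$, every continuous $\mathcal G:K\to Y$ and every $\varepsilon>0$, there are parameters $\theta$ such that
$$
\sup_{a\in K}\|\mathcal G(a)-\mathcal N_\theta(a)\|_Y<\varepsilon.
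$$
All matrices $Q$ and $B$ may be taken to be multiples of the identity.
\end{theorem}

\begin{proof}
We first approximate $\mathcal G$ by a shallow operator network of unrestricted size, in the manner of~\cite{ChenChen}. A partition of unity on $K$ and Lemma~\ref{lem:gauss} approximate $\mathcal G(a)$ in $Y$, uniformly on $K$, by a finite sum $\sum_jf_j(a)\kappa(\cdot-z_j)$ with $z_j\in\Omega$ and continuous $f_j:K\to\R^{d_u}$.

The continuous functionals $a\mapsto(\mathcal Ta_c)(y)$, with $y\in\Omega$ and $1\le c\le d_a$, separate the points of $K$ by Lemma~\ref{lem:gauss}. By the Stone--Weierstrass theorem, each $f_j$ is close to a polynomial in finitely many of them. Networks with one hidden layer and a continuous nonpolynomial activation are dense on compact subsets of Euclidean space~\cite{LLPS}. After renumbering, we obtain
\begin{equation}\label{eq:shallow}
\mathcal S(a)=\sum_{j=1}^Jm_j\,\sigma\Bigl(b_j+\sum_{i=1}^IA_{ji}(\mathcal Ta_{c_i})(y_i)\Bigr)\kappa(\cdot-z_j)
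\end{equation}
with $m_j\in\R^{d_u}$ and $\sup_K\|\mathcal G-\mathcal S\|_Y<\varepsilon/3$. This inequality survives small changes of the points. We may therefore assume that the $IJ$ points $y_i+z_j$ are distinct, and in particular that the $z_j$ are distinct.

Next we put all the weights of \eqref{eq:shallow} into a fixed number of functions. The identity
$$
\kappa(z_j-x)\kappa(x-y_i)=\kappa(z_j)\kappa(y_i)\,e^{-2\pi|x|^2}e^{2\pi x\cdot(y_i+z_j)}
$$
shows that these $IJ$ functions of $x$ are linearly independent on $\Omega$. Their span therefore contains a function $w$ with
$$
\int_\Omega\kappa(z_j-x)\,w(x)\,\kappa(x-y_i)\,dx=A_{ji}\qquad\text{for all }i,j.
$$
Choose a smooth $b$ with $b(z_j)=b_j$. Let $\delta^\tau_y$ be the indicator of the ball of radius $\tau$ about $y$, normalized to have integral one. For small $\tau$ put
$$
u_c=\sum_{i:\,c_i=c}\delta^\tau_{y_i},\qquad v=\sum_jm_j\delta^\tau_{z_j},
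$$
and define
\begin{equation}\label{eq:F}
F(a)=v\,\sigma\Bigl(b+\mathcal T\Bigl(w\,\mathcal T\Bigl(\sum_{c=1}^{d_a}u_c\,\mathcal Ta_c\Bigr)\Bigr)\Bigr).
\end{equation}
The fields $\mathcal Ta_c$ are bounded and Lipschitz, uniformly for $a\in K$. As $\tau\to0$, the argument of $\sigma$ therefore converges, uniformly in $x$ and $a$, to
$$
b+\sum_i(\mathcal Ta_{c_i})(y_i)\,\mathcal T\bigl(w\,\kappa(\cdot-y_i)\bigr).
$$
This field is Lipschitz uniformly in $a$, and its value at $z_j$ is the $j$th preactivation in \eqref{eq:shallow}. Since $z\mapsto\kappa(\cdot-z)$ is continuous into $C^r(\overline\Omega)$, we get $\mathcal TF(a)\to\mathcal S(a)$ in $C^r$, uniformly on $K$. Fix $\tau$ with $\sup_K\|\mathcal S-\mathcal TF\|_Y<\varepsilon/3$.

Formula \eqref{eq:F} involves $d_a+d_u+2$ bounded scalar coefficient functions, a fixed number of gates, and products of fields that are bounded uniformly on $K$. By Proposition~\ref{prop:functions} and Lemma~\ref{lem:closure}, all maps \eqref{eq:F}, each restricted to any compact set, form one attainable collection. The list of gates in the resulting scheme depends only on $d,d_a,d_u$, and all its matrices $Q,B$ are scalar. Append $\mathcal T$ to each output. Since $\mathcal T:L^2\to C^r$ is bounded, Lemma~\ref{lem:layers} gives one architecture and parameters $\theta$ with $\sup_K\|\mathcal TF-\mathcal N_\theta\|_Y<\varepsilon/3$. Adding the three errors proves the theorem.
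\end{proof}

\section{Approximation with parameters of short length}\label{sec:bits}

We now work under Assumption~\ref{ass:step}. For $k\in\Z^d$, put $\widehat a(k)=\int_\Omega a(x)e^{-2\pi ik\cdot x}dx$.

\subsection{Exponential sums described by circuits}

\begin{definition}
An \emph{exponential sum of complexity $n$} is an operator
\begin{equation}\label{eq:expsum}
\mathcal E(a)(x)=\re\sum_{z\in\{0,1\}^m}\alpha(z)\exp\Bigl(2\pi i\Bigl[k_0(z)\cdot x+\re\sum_{l=1}^n\beta_l(z)\cdot\widehat a(k_l(z))\Bigr]\Bigr),
\end{equation}
where $1\le m\le n$, $\alpha(z)\in\C^{d_u}$, $\beta_l(z)\in\C^{d_a}$ and $k_l(z)\in\Z^d$. Every real coordinate of these data is a multiple of $2^{-n}$ of modulus less than $2^n$. Their signs and binary digits are computed from $z$ by a Boolean circuit with at most $n$ gates of fan-in at most two.
\end{definition}

\begin{theorem}\label{thm:bits}
Under Assumptions~\ref{ass:act} and~\ref{ass:step}, there are one architecture and a constant $C$, depending only on $d,d_a,d_u,\sigma$, with the following property. For every exponential sum $\mathcal E$ of complexity $n$ and every $q\ge1$, there are parameters $\theta$ of height at most $C(n+q)^C$ such that
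$$
\sup_{a\in\mathbb B}\|\mathcal E(a)-\mathcal N_\theta(a)\|_{L^2}\le2^{-q}.
$$
\end{theorem}

\begin{proof}
We construct an approximation $\mathcal E^\flat$ of $\mathcal E$ from efficiently attainable operations. It depends on $h\in(0,1)$ and $M=2^{n'}$, which are chosen at the end.

\emph{Reading the input.} Put
$$
\mathfrak m(x)=\ind{\langle x_1\rangle_d=(\lfloor Mx_1\rfloor,\dots,\lfloor Mx_d\rfloor)}.
$$
For $y\in I_M^d$, the set $R_y=\{x:\mathfrak m(x)=1,\ \langle x_1\rangle_d=y\}$ is a box with sides $M^{-d},M^{-1},\dots,M^{-1}$. It lies in the cube $M^{-1}(y+[0,1]^d)$. Let $a^\flat(y)$ be the mean of $\mathcal T_ha$ over $R_y$.

The components of $\mathcal T_ha$ are bounded by one and $C/h$-Lipschitz. Hence $M^{d-1}\mathsf A_1(\mathfrak m\,\mathcal T_ha)$ is a function of $x_1$ with variation at most $C(M^d+1/h)$, and Lemma~\ref{lem:basic}(b) applies. The mean of this function over the interval $\{\langle x_1\rangle_d=y\}$ is $a^\flat(y)$. Inserting the function in the right-hand side of \eqref{eq:transpose} gives $a^\flat(\langle x_2\rangle_d)$, and \eqref{eq:contract} then gives the table $a^\flat$. So $a\mapsto a^\flat$ is efficiently attainable on $\mathbb B$, with index $n'+\lceil\log_2(1/h)\rceil$.

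Define
$$
\widetilde a(k)=M^{-d}\sum_{y\in I_M^d}a^\flat(y)e^{-2\pi ik\cdot y/M}.
$$
This Riemann sum is within $C(1/h+|k|)/M$ of $\widehat{\mathcal T_ha}(k)$. The kernel of $\mathcal T_h$ is symmetric, and the zero extension of $e^{-2\pi ik\cdot x}$ has variation at most $C(1+|k|)$. Thus $|\widehat{\mathcal T_ha}(k)-\widehat a(k)|\le Ch(1+|k|)$. Let $u$ be the function \eqref{eq:expsum} with $\widetilde a$ in place of $\widehat a$. Then
\begin{equation}\label{eq:u}
\|u\|_{C^1}\le2^{Cn},\qquad\|u-\mathcal E(a)\|_{L^\infty}\le2^{Cn}\bigl(h+(hM)^{-1}\bigr).
\end{equation}

\emph{Evaluating the circuit.} We claim that the table $y\mapsto u(y/M)$ is given by one fixed expression in $a^\flat$, in which only the constants depend on $\mathcal E$. For $w\in I_M$, integers $v\ge1$ and $0\le i<n'$, we have
\begin{gather*}
\lfloor w/v\rfloor=\sum_{y\in I_M}\ind{(y+1)v<w+1},\qquad
\operatorname{pw}(w):=\sum_{y\in I_M}\ind{wy=M/2},\\
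2^i=\sum_{w\in I_M}w\operatorname{pw}(w)\,\mathbf 1\Bigl\{\sum_{y\in I_M}\operatorname{pw}(y)\ind{y<w}=i\Bigr\}.
\end{gather*}
Indeed, $\operatorname{pw}$ is the indicator of the powers of two in $I_M$, and exactly $i$ of them are smaller than $2^i$. For $i+p<n'$, the block of $p$ binary digits of $w$ starting at position $i$ equals $\lfloor w/2^i\rfloor-2^p\lfloor w/2^{i+p}\rfloor$. It is therefore a fixed expression in $w,i,p$. In particular, so is the $i$th digit $w_i$.

Rewrite the given circuit with NAND gates only and $g=\poly(n)$ wires, numbered from $0$ to $g-1$. Arrange that for each real coordinate $t$ of the data in \eqref{eq:expsum}, the integer $2^nt+2^{2n}$ occupies a block of $2n+1$ consecutive wires. Order these blocks so that the positions of $\beta_l$ and $k_l$ are affine functions of $l\in\{1,\dots,n\}$. Encode the wiring by the integer
$$
\Lambda=\sum2^{(ig+j)g+l},
$$
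with one term for each gate that has input wires $i,j$ and output wire $l$. If $n'>g^3$, then
$$
\operatorname{ok}(w)=\ind{w<2^g}\ \mathbf 1\Bigl\{\sum_{i,j,l<g}\Lambda_{(ig+j)g+l}\,(w_l+w_iw_j-1)^2=0\Bigr\}
$$
is a fixed expression. Here a restricted sum is a sum over $I_M$ against indicators. We have $\operatorname{ok}(w)=1$ exactly when the digits of $w$ are the wire values for some input $z$, and each $z$ gives one such $w$. The sum over $z$ in \eqref{eq:expsum} is thus a sum over $w\in I_M$ with weight $\operatorname{ok}(w)$, in which the data are affine functions of blocks of $w$. The sum over $l$ and the sum defining $\widetilde a$ are also expressions. This proves the claim, and Proposition~\ref{prop:expr} applies with index $n'$.

\emph{Writing the output.} Put
$$
\mathcal E^\flat(a)=\mathcal T_h\bigl(M^{d-1}\mathfrak m\;u(\langle x_1\rangle_d/M)\bigr).
$$
Its value at $x$ is the sum over $y$ of $M^{-d}u(y/M)$ times the mean of $h^{-d}\kappa((x-\cdot)/h)$ over $R_y$. It therefore differs from $\mathcal T_hu(x)$ by at most $Ch^{-d-1}M^{-1}\|u\|_{C^1}$. Moreover, $\|\mathcal T_hu-u\|_{L^2}\le Ch^{1/2}\|u\|_{C^1}$. With \eqref{eq:u}, this gives
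$$
\sup_{a\in\mathbb B}\|\mathcal E^\flat(a)-\mathcal E(a)\|_{L^2}\le2^{Cn}\bigl(h^{1/2}+h^{-d-1}M^{-1}\bigr).
$$
The right-hand side is at most $2^{-q-2}$ for suitable $\log(1/h)\le C(n+q)$ and $g^3<n'\le\poly(n,q)$. By Lemma~\ref{lem:closure}, the exponential sums, indexed by their complexity, are efficiently attainable on $\mathbb B$. Lemma~\ref{lem:layers} completes the proof.
\end{proof}

Concatenating the schemes of Theorems~\ref{thm:universal} and~\ref{thm:bits}, and letting the projection select either set of outputs, gives one architecture with both properties.

\subsection{Encoder--decoder networks}

\begin{corollary}\label{cor:compile}
Let $t(a)\in[-1,1]^n$ consist of real or imaginary parts of Fourier coefficients of components of $a\in\mathbb B$. Let
$$
\mathcal S(a)(x)=\re\sum_{j=1}^nf_j(t(a))\,e^{2\pi ik_j\cdot x},
$$
where $k_j\in\Z^d$ and each $f_j:\R^n\to\C^{d_u}$ is a ReLU or $\tanh$ network of any depth with at most $n$ weights. Suppose that all weights and frequencies are bounded by $2^n$. Then the architecture of Theorem~\ref{thm:bits} approximates $\mathcal S$ on $\mathbb B$ within $2^{-q}$ in $L^2$, with height $\poly(n,q)$.
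\end{corollary}

\begin{proof}
On $[-1,1]^n$, each $f_j$ has size and Lipschitz constant at most $2^{\poly(n)}$. A Boolean circuit of size $\poly(n,p)$ evaluates it to $p$ digits. Extend $f_j$ by reflection to a function that is $4$-periodic in each variable. Its tensor Fej\'er mean of order $2^p$ has uniform error at most $2^{\poly(n)}p2^{-p}$. Take $p=\poly(n,q)$, and replace each Fourier coefficient of $f_j$ by a Riemann sum with $2^{\poly(n,q)}$ nodes per axis. This gives a sum over $j$, a frequency and a node. After rounding its coefficients, it is an exponential sum of complexity $\poly(n,q)$ within $2^{-q-1}$ of $\mathcal S$. Apply Theorem~\ref{thm:bits}.
\end{proof}

\subsection{Solution operators with data of finite regularity}\label{sec:pde}

We impose periodic boundary conditions, and $H^s$ now denotes the periodic Sobolev space. Fix $R>0$ and consider the following operators $\mathcal G$ on sets $K\subset\mathbb B$.

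\begin{enumerate}
\item[(D)] \emph{Darcy flow.} Let $s>0$ and $0<\vartheta<1$. The set $K$ consists of the pairs $(a,f)\in\mathbb B$ with $|a|\le\vartheta$, $\int f=0$ and $\|a\|_{H^s},\|f\|_{H^s}\le R$. Put $\mathcal G(a,f)=(u,\nabla u)$, where
$$
-\nabla\cdot((1+a)\nabla u)=f,\qquad\textstyle\int u=0.
$$
For $s<1/2$, discontinuous coefficients are allowed.
\item[(S)] \emph{Schr\"odinger equation.} Let $s\ge1$. The set $K$ consists of the pairs $(V,\psi_0)\in\mathbb B$ with $V$ real and $\|\psi_0\|_{H^s}\le R$. Put $\mathcal G(V,\psi_0)=\psi(1)$, where
$$
i\partial_t\psi=-\tfrac1{4\pi}\Delta\psi+V\psi,\qquad\psi(0)=\psi_0.
$$
\item[(N)] \emph{Navier--Stokes equations.} Let $d=2$, $s>1$ and $\nu,T>0$. The set $K$ consists of the divergence-free $u_0\in\mathbb B$ with $\|u_0\|_{H^s}\le R$. With $\mathbb P$ the Leray projection, put $\mathcal G(u_0)=u(T)$, where
$$
\partial_tu+\mathbb P\nabla\cdot(u\otimes u)=\nu\Delta u,\qquad u(0)=u_0.
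$$
\end{enumerate}

\begin{corollary}\label{cor:pde}
In each of the cases \emph{(D)}, \emph{(S)} and \emph{(N)}, and for every $0<\varepsilon<1/2$, the architecture of Theorem~\ref{thm:bits} has parameters $\theta$ with at most $C\log^C(1/\varepsilon)$ binary digits each such that
$$
\sup_{a\in K}\|\mathcal G(a)-\mathcal N_\theta(a)\|_{L^2}\le\varepsilon.
$$
The constant $C$ depends on the fixed data of the problem and on $\sigma$.
\end{corollary}

\begin{proof}
Let $\Pi_N$ be the projection onto frequencies $|k|_\infty\le N$. We first approximate each operator within $\varepsilon/4$ by a polynomial in the Fourier coefficients of the data. Its degree is at most $J+1$ and its frequencies are at most $2N$, where $J$ is a sufficiently large multiple of $\log(1/\varepsilon)$ and $\log N\le CJ$.

\emph{Case (D).} Let $\mathsf G=\nabla\Delta^{-1}\nabla\cdot$. This is an orthogonal projection on $L^2$, and it is bounded on $L^4$ because the periodic Riesz transforms are. The equation gives the Neumann series
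$$
\nabla u=\sum_{j\ge0}g_j,\qquad g_0=\nabla(-\Delta)^{-1}f,\qquad g_{j+1}=-\mathsf G(ag_j),
$$
with $\|g_j\|_{L^2}\le C\vartheta^j$ and $\|g_j\|_{L^4}\le C^{j+1}$. Write $D_tg=g(\cdot+t)-g$ and $\mu=\min(s,1)/2$. Interpolation between $L^2$ and $L^\infty$ gives $\|D_ta\|_{L^4}\le C|t|^\mu$. Also $g_0$ is bounded in $H^1$, and
$$
\|D_tg_{j+1}\|_{L^2}\le\|D_tg_j\|_{L^2}+\|D_ta\|_{L^4}\|g_j\|_{L^4}.
$$
Hence $\|D_tg_j\|_{L^2}\le C^{j+1}|t|^\mu$, and Jackson's inequality gives $\|(1-\Pi_N)g_j\|_{L^2}\le C^{j+1}N^{-\mu}$. Define $g_0^N=\Pi_Ng_0$ and $g^N_{j+1}=-\Pi_N\mathsf G(ag_j^N)$. Then
$$
\|g_{j+1}-g^N_{j+1}\|_{L^2}\le\|(1-\Pi_N)g_{j+1}\|_{L^2}+\|g_j-g_j^N\|_{L^2}.
$$
So $\sum_{j\le J}g_j^N$ is within $C\vartheta^J+C^JN^{-\mu}$ of $\nabla u$. Applying the bounded multiplier $\Delta^{-1}\nabla\cdot$ approximates $u$.

\emph{Case (S).} Conservation of mass and energy gives $\|\psi(t)\|_{H^1}\le C$. Let $\psi_N$ be the evolution of $\Pi_N\psi_0$ under the self-adjoint operator $H_N=\Pi_N(-\frac1{4\pi}\Delta+V)\Pi_N$. The difference $e=\Pi_N\psi-\psi_N$ satisfies
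$$
i\partial_te=H_Ne+\Pi_NV(1-\Pi_N)\psi,\qquad e(0)=0.
$$
Thus $\|\psi(1)-\psi_N(1)\|_{L^2}\le C/N$. Expand $\psi_N(1)$ in its Dyson series in powers of $V$. The term of order $j$ has norm at most $C/j!$, so we may truncate at order $J$.

\emph{Case (N).} Fix $1<s'<s$, and let $Z$ be the space of complex divergence-free fields in $C([0,T];H^{s'})$. The equation reads
$$
u=e^{\nu t\Delta}u_0+\mathcal B(u,u),\qquad
\mathcal B(u,v)(t)=-\int_0^te^{\nu(t-\tau)\Delta}\mathbb P\nabla\cdot(u\otimes v)(\tau)\,d\tau.
$$
The space $H^{s'}$ is an algebra, and $e^{\nu t\Delta}\mathbb P\nabla\cdot$ maps $H^{s'}$ to $H^{s'+\mu}$ with norm at most $Ct^{-(1+\mu)/2}$ for $0\le\mu\le1/2$. Hence $\mathcal B$ is bounded from $Z\times Z$ to $C([0,T];H^{s'+1/2})$. The case $\mu=0$ gives uniqueness in $Z$. It also shows that $I-\mathcal B(u,\cdot)-\mathcal B(\cdot,u)$ is invertible for each $u\in Z$, by iterating the weakly singular Volterra operator.

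In two dimensions, real data have global regular solutions~\cite{Temam}. The set $K$ is compact in $H^{s'}$, is convex and contains zero. By the analytic implicit function theorem, the solution map is holomorphic and bounded on a complex neighborhood of $K$. Thus $F(\zeta)=\mathcal G(\zeta u_0)$ is holomorphic and bounded, uniformly in $u_0\in K$, on a fixed bounded convex neighborhood $U\subset\C$ of $[0,1]$.

Let $\varphi$ map the unit disc conformally onto $U$, with $\varphi(0)=0$ and $\varphi(\zeta_0)=1$. Truncating the Taylor series of $F\circ\varphi$ at order $J$ and evaluating at $\zeta_0$ gives
$$
F(1)=\sum_{j\le J}\omega_jF_j+O(|\zeta_0|^J),\qquad|\omega_j|\le C^J.
$$
Here the $F_j$ are the Taylor coefficients of $F$ at zero, and the numbers $\omega_j$ do not depend on $u_0$. The coefficient $F_j$ is a sum over at most $4^j$ binary trees with $j$ leaves, evaluated at time $T$. Each leaf carries $e^{\nu t\Delta}u_0$ and each inner vertex carries $\mathcal B$. Inserting $\Pi_N$ at all vertices changes $F_j$ by at most $C^jN^{-\mu}$, where $\mu=\min(\frac12,s-s')$. This gives the required polynomial.

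\emph{Conversion to exponential sums.} Expand each polynomial into at most $2^{\poly(J)}$ monomials in the Fourier coefficients of the real components of the data. A monomial is specified by its order, frequencies, component indices and, in case (N), a tree. Its coefficient is a product of $O(J)$ explicit rational or exponential Fourier symbols, multiplied by $\omega_j$ in case (N). In cases (S) and (N), this product is integrated over at most $J$ time variables subject to order constraints.

The integrands have $C^1$ norm at most $2^{\poly(J)}$. Riemann sums with $2^p$ nodes per time variable therefore cause a total error at most $2^{\poly(J)-p}$. Take $p=\poly(J)$ and include the time nodes in the summation index. The index now has $\poly(J)$ bits. A circuit of size $\poly(J,p')$ computes from it the frequencies and $p'$ digits of the coefficient. The needed digits of the fixed constants and of the $\omega_j$ are wired in, and invalid indices receive coefficient zero.

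Finally, for $w\in\C$ with $|w|\le1$,
$$
w=\frac{e^{2\pi i\eta\re w}-1}{2\pi i\eta}+\frac{e^{2\pi i\eta\re(-iw)}-1}{2\pi\eta}+O(\eta).
$$
Substitute this for every Fourier coefficient in every monomial, with $\eta=2^{-\poly(J)}$ a sufficiently small power of two. Expanding the products adds two index bits per factor. After rounding the coefficients to $\poly(J)$ digits, we have an exponential sum of complexity $\poly(J)$ within $\varepsilon/2$ of $\mathcal G$ on $K$. Theorem~\ref{thm:bits} and Remark~\ref{rem:bits} complete the proof.
\end{proof}

\section{Lower bounds for restricted transforms}\label{sec:lower}

In this section $\Omega=(0,1)^d$ with $d\ge1$, and only Assumption~\ref{ass:act} is used. Both lower bounds rely on inputs that agree on a set $E$ while their outputs differ there.

Choose $\phi\in C_c^\infty(0,1)$ with integral zero and $\phi=1$ on $[\frac13,\frac23]$. For $L\ge8$, $h=1/(4L)$ and $\xi\in[-1,1]^L$, put
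$$
g_\xi(x)=c_0h^s\sum_{l=0}^{L-1}\xi_l\,\phi(x_1/h-l).
$$
Interpolation between integer orders bounds $g_\xi$ and $h^2\Delta g_\xi$ in $H^s$ by $Cc_0$. For small $c_0$, the following inputs $a_\xi$ therefore belong to $K$.

In case (D), take $a_\xi=(0,-h^2\Delta g_\xi)$, whose solution is $u=h^2g_\xi$. Let $E$ be the union over $0\le l<L$ of the slabs $\{\frac13<x_1/h-l<\frac23\}$. All the inputs vanish on $E$.

In case (S), take $a_\xi=(0,g_\xi)$. The free evolution at time one multiplies the $k$th Fourier coefficient by $e^{-\pi i|k|^2}=(-1)^{k_1+\dots+k_d}$, so it is translation by $(\frac12,\dots,\frac12)$. Let $E=\{\frac12<x_1<\frac34\}$. All the inputs vanish within distance $\frac14$ of $E$.

In both cases,
\begin{equation}\label{eq:sep}
\|\mathcal G(a_\xi)-\mathcal G(a_{\xi'})\|_{L^2(E)}\ge c\,L^{-s-5/2}\,|\xi-\xi'|.
\end{equation}

\begin{proposition}[Branches of finite rank]\label{prop:rank}
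Consider operators \eqref{eq:mpno} whose nonlocal terms are arbitrary bounded linear maps on $L^2$ with real ranks adding up to at most $m$. In cases \emph{(D)} and \emph{(S)}, their uniform $L^2$ error on $K$ is at least a constant $c_m>0$, whatever the weights and the pointwise networks.
\end{proposition}

\begin{proof}
Take $L>m$. The list of all branch outputs on the input $a_\xi$ is a continuous map from the unit sphere of $\R^L$ into a space of dimension at most $m$. By the Borsuk--Ulam theorem, it takes the same value at some $\xi$ and $-\xi$. All other operations are pointwise, so the two network outputs agree on $E$. Now use \eqref{eq:sep}.
\end{proof}

The averaging branch of~\cite{AR} has complex rank one per channel for every $S$. No fixed architecture built from it is therefore universal. The same holds for averaging neural operators and for Fourier neural operators with finitely many modes. The Gaussian branch has infinite rank, and for it we bound the description length instead.

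\begin{theorem}\label{thm:lower}
Let $\mathcal N$ be an MpNO as in Definition~\ref{def:arch}, of any architecture, with $P$ parameters of height at most $H$. Suppose that it approximates $\mathcal G$ on $K$ within $\varepsilon<1/2$ in $L^2$. Let $\Gamma\ge1$, and assume one of the following:
\begin{enumerate}
\item[(i)] $\mathcal G$ is \emph{(D)} or \emph{(S)}, and $\|B^{-1}\|\le\Gamma$ in every branch;
\item[(ii)] $\mathcal G$ is \emph{(S)}, and $\|B\|\,\|B^{-1}\|\le\Gamma$ in every branch.
\end{enumerate}
Then $\Gamma PH\ge c\,\varepsilon^{-c}$, where $c>0$ depends only on $d,s,R,\sigma$.
\end{theorem}

\begin{proof}
Put $n=PH+\log_2(1/\varepsilon)$. The MpNO is a scheme with $G\le CP$ gates, each $CP2^H$-Lipschitz in $L^\infty$. Hence there is $\Lambda\le2^{Cn^2}$ such that, on $\mathbb B$, all fields are bounded by $\Lambda$, and an error $\delta$ at every gate changes all fields and the output by at most $\Lambda\delta$. Put $\delta=\varepsilon/\Lambda$. We modify each branch gate by at most $\delta$ on fields bounded by $\Lambda+1$.

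Choose $\varrho\le Cn$ with $(\Lambda+1)\int_{|x|>\varrho}\kappa\le\delta$. In case (ii), call a branch \emph{short} if $\varrho\|B\|\le1/(8G)$. In case (i), no branch is short. For a short branch, restrict the kernel to $|B^{-\mathsf T}(x-y)|\le\varrho$. Its output at $x$ then depends only on its input within distance $1/(8G)$ of $x$.

Every other branch satisfies $\|B^{-1}\|\le C\Gamma n^2$. In \eqref{eq:branch}, the Gaussian is $e^{-t}$ with
$$
0\le t=\pi|B^{-\mathsf T}(x-y)|^2\le\pi d\|B^{-1}\|^2.
$$
If $D\ge2e\pi d\|B^{-1}\|^2$, the Taylor polynomial of $e^{-t}$ of degree $D$ has error at most $2^{-D}$ on this range. Since $|\det B|^{-1}\le2^{dH}$, we may choose $D\le(C\Gamma n)^C$ so that the branch output is within $\delta/2$ of $\overline{\gamma_Q}$ times a polynomial of degree at most $2D$. These functions form a real space of dimension at most $2(2D+1)^d$. By the volume bound for nets, the possible outputs of the gate have a $\delta$-net in $L^\infty$ whose cardinality has logarithm at most $(C\Gamma n)^C$. Replace the output of the gate by a nearest point of this net.

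The modified network is within $2\varepsilon$ of $\mathcal G$ on $K$. Call the list of selected net points the \emph{transcript} of an input. The logarithm of the number of transcripts is at most $(C\Gamma n)^C$. The modified output on $E$ is determined by the transcript together with the input on $E$ in case (i), or the input within distance $1/8$ of $E$ in case (ii). For the inputs $a_\xi$, it is therefore determined by the transcript alone.

The Varshamov--Gilbert bound~\cite[Lemma~2.9]{Tsybakov} provides $2^{L/8}$ vectors in $\{-1,1\}^L$, any two of which differ in at least $L/8$ places. By \eqref{eq:sep}, their exact outputs are separated by $cL^{-s-2}$ in $L^2(E)$. For small $\varepsilon$, this exceeds $4\varepsilon$ for some $L\ge c\varepsilon^{-1/(s+2)}$. The transcripts must then be distinct, so
$$
(C\Gamma n)^C\ge c\,\varepsilon^{-1/(s+2)}.
$$
Since $n\le2PH\log_2(1/\varepsilon)$, the claim follows after decreasing $c$.
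\end{proof}

A fixed free transform satisfies (i) with constant $\Gamma$. A fractional Fourier transform has a scalar block $B$, so arbitrary trainable orders satisfy (ii) with $\Gamma=1$. For the Schr\"odinger operator, both classes require $PH\ge c\varepsilon^{-c}$, whereas Corollary~\ref{cor:pde} achieves $P=O(1)$ and $H\le C\log^C(1/\varepsilon)$ with general symplectic matrices. In dimension one, (ii) always holds with $\Gamma=1$, so the hypothesis $d\ge2$ in Section~\ref{sec:bits} cannot be removed.

\end{document}
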